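\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{nota}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}\,}
\newcommand{\PPP}{\mathscr{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fin}{\hfill\ensuremath{\triangleright}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf On two-sided bounds of the rate of convergence for regenerative processes whose cycles need not have a density}
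\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the remainder in Blackwell's renewal theorem from above and below for every positive cycle length with finite mean. Up to constant factors in size and in time, and up to an explicit tail term, the remainder is the contribution of the single worst frequency of the characteristic function. The same holds for the age of the current cycle in the Kolmogorov metric. The upper bound holds in total variation for piecewise constant regenerative processes with a finite mean number of jumps per cycle. If the cycle length takes $d+1\ge2$ values, then for almost all such values the remainder is $O(t^{-d/2}\log^{1+\varepsilon}t)$ but not $O(t^{-d/2}\log t)$. If the values are drawn from a density, the normalized remainder of the renewal function has a limit law. We apply the results to the $GI/GI/1$ queue.
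\end{abstract}

\section{Introduction}

This paper concerns the speed at which a regenerative process approaches its stationary regime when no smoothness of the cycle distribution is assumed. The question arises in queueing and reliability whenever cycles are assembled from a few fixed durations, such as timeouts or timetabled intervals. We begin with the definition.

\begin{deff}
A measurable process $(X_t,\,t\ge0)$ is \emph{regenerative} if there are random times $0\le\theta_0<\theta_1<\dots$ such that the cycles
$$
\big(\zeta_n,\ (X_{\theta_{n-1}+s},\ 0\le s<\zeta_n)\big),\qquad \zeta_n=\theta_n-\theta_{n-1},\quad n\ge1,
$$
are i.i.d.\ and independent of the delay $\theta_0$. Unless a delay is mentioned, $\theta_0=0$.
\end{deff}

Write $\zeta=\zeta_1$, and let $F$ be its distribution function, $\overline F=1-F$ and $\mu=\EE\zeta$. Let $U=\sum_{n\ge0}F^{*n}$ be the renewal measure, $\PPP_t$ the law of $X_t$, and
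$$
\PPP(A)=\frac1\mu\,\EE\int_{\theta_0}^{\theta_1}\1(X_s\in A)\ud s,\qquad
\psi(\omega)=\big|1-\EE e^{i\omega\zeta}\big|.
$$
For non-lattice $F$, Blackwell's theorem says that $U(t,t+x]\to x/\mu$. Convergence of $\PPP_t$ to $\PPP$ rests on this theorem. The two classical results on the rate both require more of $F$.

\begin{prop}[see {\cite[Ch.~10]{Tho}}]\label{p1}
Let some convolution power of $F$ have an absolutely continuous component. If $\EE\zeta^K<\infty$ with $K>1$, then $\|\PPP_t-\PPP\|_{TV}=o(t^{-(K-1)})$. If $\zeta$ has an exponential moment, the decay is exponential.
\end{prop}

\begin{prop}[Stone \cite{St2}]\label{p2}
If $\zeta$ has an exponential moment and $\liminf_{\omega\to\infty}\psi(\omega)>0$, then $U[0,t]-t/\mu-\EE\zeta^2/(2\mu^2)$ decays exponentially.
\end{prop}

Zverkina \cite{Z} asked for bounds of the first kind with computable constants, and proposed a coupling for laws $F$ with an absolutely continuous component. Explicit exponential bounds in the setting of Proposition~\ref{p1} are given in \cite{BCF}. Stone \cite{St1} proved polynomial analogues of Proposition~\ref{p2}.

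Less is known when $\liminf\psi=0$, which is the case for every purely atomic $F$. If $\psi$ is bounded below by a negative power of $\omega$, Carlsson \cite{Car} obtained power bounds for the renewal function, and Boyer \cite{Boy} obtained fast convergence for smooth test functions. For finitely many atoms, the complex zeros of $\EE e^{z\zeta}-1$ were related to Diophantine approximation, and used for error terms, in \cite{LvF,FRV}. We know of no result that identifies the order of the remainder for a general $F$.

Our aim is to find this order, with constants that depend only on a moment-type bound for $\zeta$. The proof does not use coupling or the results of \cite{Z}.

{\it Throughout, the only standing assumption is}
$$
\boxed{\ \zeta>0,\qquad \mu<\infty,\qquad L\ge1\text{ is an integer with }\ \EE[\zeta;\ \zeta>L\mu]\le\mu/4.\ }\eqno(*)
$$
Every law with finite mean has such an $L$. If $\EE\zeta^K\le M\mu^K$ with $K>1$, any integer $L\ge(4M)^{1/(K-1)}$ will do.

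\section{Notations and main results}

\begin{nota}
Let $B_t=t-\max\{\theta_n:\theta_n\le t\}$ be the age of the current cycle. Its stationary distribution function is $\widetilde F=1-H$, where
$$
H(x)=\frac1\mu\int_x^\infty\overline F(u)\ud u .
$$
\fin
\end{nota}

\begin{nota}
The remainders for Blackwell's theorem, for the age, and (when $\EE\zeta^2<\infty$) for the renewal function are
\begin{align*}
\Delta(t)&=\sup\Big\{\big|U(I)-|I|/\mu\big|:\ I\subset[t,\infty)\text{ an interval},\ |I|\le\mu\Big\},\\
D(t)&=\sup_{s\ge t}\ \sup_{x\ge0}\big|\PP\{B_s\le x\}-\widetilde F(x)\big|,\\
S(t)&=\sup_{s\ge t}\Big|U[0,s]-\frac s\mu-\frac{\EE\zeta^2}{2\mu^2}+\frac1\mu\int_s^\infty H(x)\ud x\Big|.
\end{align*}
Intervals may be open, closed, half-open or single points.\fin
\end{nota}

\begin{nota}
The \emph{resonance term} and the \emph{tail term} are
$$
R(t)=\sup_{\omega\ge1/\mu}\frac{e^{-t\psi(\omega)/\mu}}{\mu\omega},\qquad
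H^*(t)=\sup_{k\in[1,\infty)}\Big(\frac{H(t/k)}2\Big)^k .
$$
Both are non-increasing. The letters $C,c$ denote positive constants that may change from line to line.\fin
\end{nota}

\begin{thm}\label{main}
Under $(*)$ there are $C,c>0$, depending only on $L$, such that for all $t\ge0$
$$
\Delta(t)\le C\big(R(ct)+H^*(ct)\big),\qquad
R(t)\le C\big(\Delta(ct)+H^*(ct)\big).
$$
\end{thm}

\begin{thm}\label{transfer}
Assume $(*)$.

\textbf{1.} Theorem \ref{main} holds with $D$ in place of $\Delta$.

\textbf{2.} If $\EE\zeta^2<\infty$, it holds with $S$ in place of $\Delta$, with constants depending only on $\EE\zeta^2/\mu^2$.

\textbf{3.} Let $X$ be a possibly delayed regenerative process with right-continuous piecewise constant paths, and let $J<\infty$ be the mean number of its jumps in a cycle. Then, with $C,c$ depending only on $L$,
$$
\|\PPP_t-\PPP\|_{TV}\le C(1+J)\big(R(ct)+H^*(ct)\big)+2\PP\{\theta_0>t/2\}.
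$$
\end{thm}

\begin{rem}\label{tail}
We have $H(t)/2\le H^*(t)\le\sup_{k\ge1}2^{-k}H(t/k)$. Hence $H^*(t)\to0$ always, and $H^*(t)=o(t^{-(K-1)})$ if $\EE\zeta^K<\infty$. If $\zeta$ has an exponential moment, then $H(x)\le2e^{-cx}$ for some $c>0$, and so $H^*(t)\le e^{-ct}$. Also, $R(t)\to0$ exactly when $F$ is non-lattice.\fin
\end{rem}

\begin{rem}
Some tail term is unavoidable, because $B_t\le t$ gives $D(t)\ge H(t)$. In particular, $K$ moments cannot guarantee an exponent above $K-1$, so the range $k\le K$ in \cite[Theorem 1]{Z} is too wide. If $H(t/2)\le CH(t)$ for all $t$, then $H^*\le C'H$, and $D$ is bounded on both sides by $R+H$, up to constants in size and time. For irregular tails $H^*$ can be much larger than $H$, and we do not claim that it bounds $D$ from below.\fin
\end{rem}

The next theorem gives necessary and sufficient conditions for the classical rates.

\begin{thm}\label{criteria}~

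\textbf{1.} Let $\EE\zeta^K<\infty$ and $0<r\le K-1$. Then $\Delta(t)=O(t^{-r})$ if and only if
$$
\liminf_{\omega\to\infty}\omega^{1/r}\psi(\omega)>0,
$$
and $\Delta(t)=o(t^{-r})$ if and only if this lower limit is infinite.

\textbf{2.} Let $\zeta$ have an exponential moment. Then $\Delta$ decays exponentially if and only if $\liminf_{\omega\to\infty}\psi(\omega)>0$.

Both statements also hold for $D$, and for $S$ when $\EE\zeta^2<\infty$.
\end{thm}

Statement 2 is essentially Proposition \ref{p2} and is included for comparison. We now turn to cycles built from finitely many durations.

\begin{nota}
Let $d\ge1$, $a=(a_0,\dots,a_d)\in\RR^{d+1}$, $a_0>0$, and $\gamma=(a_1/a_0,\dots,a_d/a_0)$. Write $\|\cdot\|$ for the distance to the nearest integer point in the maximum norm, and put
$$
Q(t)=\sup_{q\in\mathbb N}\frac{e^{-t\|q\gamma\|^2}}{q}.
$$
\fin
\end{nota}

\begin{thm}\label{dioph}
Let $\zeta=\langle N,a\rangle$, where $N$ is a random vector in $\ZZ^{d+1}$ whose support generates this group, and let $\EE|N|^K<\infty$ for $K=\max(2,1+d/2)$. (This includes every $\zeta$ that takes exactly the values $a_0,\dots,a_d$.) The following statements hold for $\Delta$, and also for $D$ and $S$, with constants depending on $a$ and the law of $N$.

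\textbf{1.} $c\,Q(Ct)\le\Delta(t)\le C\,Q(ct)$ for all $t\ge0$, and $\Delta(t)\ge ct^{-d/2}$ for $t\ge1$.

\textbf{2.} For $r>0$, $\Delta(t)=O(t^{-r})$ if and only if $\inf_q q^{1/(2r)}\|q\gamma\|>0$. In particular, $\Delta(t)$ has exact order $t^{-d/2}$ if and only if $\gamma$ is badly approximable.

\textbf{3.} Let $\ell:[1,\infty)\to[1,\infty)$ be non-decreasing, with $\ell(t^2)\le C\ell(t)$. For Lebesgue-almost every $\gamma$,
$$
\limsup_{t\to\infty}\frac{t^{d/2}\Delta(t)}{\ell(t)}<\infty
\quad\Longleftrightarrow\quad\int_1^\infty\frac{\ud t}{t\,\ell(t)}<\infty .
$$
\end{thm}

For example, a cycle with values $1,\sqrt2$ gives exact order $t^{-1/2}$. A cycle with values $1,\gamma$, where $\gamma$ is a Liouville number, admits no power rate, although it is bounded and non-lattice.

\begin{nota}
Let $\Lambda$ be a Haar-random lattice of covolume one in $\RR\times\RR^d$, with points $v=(v_0,v')$. Given $\Lambda$, let $\chi$ be a uniformly random homomorphism $\Lambda\to\RR/\ZZ$. Put
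$$
\mathscr X_d=\lim_{M\to\infty}\ \sum_{v\in\Lambda,\ 0<|v|\le M}\frac{\sin2\pi\chi(v)}{v_0}\,e^{-|v'|^2}.
$$
We check below that the limit exists in probability and is non-degenerate.\fin
\end{nota}

\begin{thm}\label{limit}
Fix $d\ge1$ and $p_0,\dots,p_d>0$ with sum one. Let $F=\sum_jp_j\delta_{a_j}$, where $a\in(0,\infty)^{d+1}$ is drawn from any probability density. Then, in distribution as $t\to\infty$,
$$
2\pi\sqrt{p_0\cdots p_d}\,\Big(\frac{2\pi^2t}{\mu}\Big)^{d/2}
\Big(U[0,t]-\frac t\mu-\frac{\sum_jp_ja_j^2}{2\mu^2}\Big)\Longrightarrow\mathscr X_d .
$$
\end{thm}

Up to normalization, $\mathscr X_d$ is the variable found by Dolgopyat and Fernando \cite{DF} in the error of the Edgeworth expansion for sums of discrete variables. The passage to random lattices in the proof of Theorem \ref{limit} follows their idea.

\section{Idea of the proof of Theorem \ref{main}}

\subsection{Resonances.}
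Let $\mu=1$. We cut the cycles at a level proportional to $t$, so that $\EE e^{z\zeta}-1$ becomes entire. Near each frequency $\omega$ where $\psi(\omega)$ is small, it has a simple zero whose real part is at most of order $\psi(\omega)+1/t$. A zero $\sigma+i\omega$ adds to $U(I)$ an oscillation of amplitude up to about $e^{-\sigma t}/\omega$. Each zero also gives an exact solution of the renewal equation, and this yields the lower bound.

\subsection{Why one resonance dominates.}
For the upper bound we must sum over all the zeros. The difference of two resonant frequencies is again resonant. So if $R$ is small, strong resonances lie far apart, and their sum is bounded by $R$ at a proportionally earlier time.

The additive structure of level sets of a characteristic function is a known tool for concentration functions \cite{Hal,RV}. Spacing arguments also give sharp rates for Diophantine random walks on the circle \cite{HS,BB}; in particular, \cite{HS} has the exponent $d/2$ for badly approximable generators. Related results for the central limit theorem are in \cite{Bob}. Here the argument is applied to the complex zeros, for an arbitrary law.

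\subsection{The remaining integral.}
For heavy tails the strip containing the relevant zeros is very narrow, and a direct bound of the integral along its edge loses the inverse width of the strip. One integration by parts and Plancherel's identity remove this loss. This is why a finite mean is enough.

\section{Implementation of the idea}

In Sections \ref{s41}--\ref{s44} we rescale time so that $\mu=1$. Constants there depend only on $L$ unless stated otherwise.

\subsection{Elementary bounds.}\label{s41}
For $T\in[L,\infty]$ let $\xi=\min(\zeta,T)$. Let $G$ be its law, $U_G$ its renewal measure, $m=\EE\xi\in[3/4,1]$, and
$$
\Phi(z)=\EE e^{z\xi}-1 .
$$
By $(*)$, $3/4\le\EE[\zeta;\zeta\le L]\le1/2+L\overline F(1/2)$. A step longer than $1/2$ leaves any interval of length $1/2$. Therefore
\begin{equation}\label{local}
\overline F(1/2)\ge\frac1{4L},\qquad U_G(I)\le8L\quad\text{for }|I|\le1 .
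\end{equation}
In particular $\Delta\le8L$. Splitting according to whether $\zeta\le L$ gives
\begin{equation}\label{low}
|\Phi(i\omega)|\ge\EE\sin\omega\xi\ge\omega\Big(\frac34\sin1-\frac14\Big)\ge\frac\omega3,\qquad0\le\omega\le\frac1L .
\end{equation}
We have $uv-1=(u-1)+(v-1)+(u-1)(v-1)$ and $\EE|e^{i\omega\xi}-1|^2\le2|\Phi(i\omega)|$. With the Cauchy--Schwarz inequality these give the classical bound
\begin{equation}\label{sub}
|\Phi(i\omega\pm i\omega')|^{1/2}\le|\Phi(i\omega)|^{1/2}+|\Phi(i\omega')|^{1/2}.
\end{equation}
For $T=\infty$ it implies $\psi(L\omega)\le L^2\psi(\omega)$.

Write $\var g$ for the pointwise total variation of a function $g$ on $\RR$.

\begin{lem}\label{sum}
Let a complex function $g$ vanish outside an interval $I_0$ and be integrable with respect to a signed Radon measure $\nu$. If $|\nu(I)|\le\beta$ for all intervals $I\subset I_0$ with $|I|\le1$, then
$$
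\Big|\int g\ud\nu\Big|\le4\beta\Big(\int|g(x)|\ud x+\var g\Big).
$$
\end{lem}

\begin{proof}
Let first $g\ge0$, with the right side finite. Let $n(y)$ be the number of intervals forming the set $\{g>y\}$. Each requires an upcrossing of the level $y$, so $\int_0^\infty n(y)\ud y\le\var g$. Also $|\nu\{g>y\}|\le\beta\,(n(y)+|\{g>y\}|)$. Integrate over $y>0$. For general $g$, apply this to the positive and negative parts of $\re g$ and $\im g$.
\end{proof}

\subsection{The zeros.}\label{s42}
In this subsection $T<\infty$, and we assume that
\begin{equation}\label{env}
H(x)\le2e^{-\alpha x}\quad(0\le x\le T)\qquad\text{for some }\alpha\in(0,3].
\end{equation}
If $\varphi(0)=0$, then $\EE\varphi(\xi)=m\varphi'(0)+\int_0^T\varphi''(x)\,\EE(\xi-x)^+\ud x$. Since $\EE(\xi-x)^+\le H(x)$, this gives
\begin{equation}\label{mom}
\EE\xi^2\le\frac4\alpha,\qquad\EE\xi e^{\alpha\xi/2}\le7,\qquad\EE\xi^2e^{\alpha\xi/2}\le\frac{32}\alpha .
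\end{equation}
Thus $|\Phi'|\le7$ and $|\Phi''|\le32/\alpha$ for $\re z\le\alpha/2$. Put $h=10^{-5}\alpha$, and let $Z$ be the set of zeros of $\Phi$ with $\re z\le4h$. All zeros have $\re z\ge0$, and $0\in Z$.

\begin{lem}\label{zeros}~

\textbf{1.} If $|\Phi(i\omega)|\le100h$, then $|\Phi'-1|\le1/2$ on the disc $|z-i\omega|\le500h$. This disc contains exactly one zero of $\Phi$, and the zero lies within $2|\Phi(i\omega)|$ of $i\omega$.

\textbf{2.} $|\Phi'|\ge1/2$ on $Z$. Distinct points $\sigma+i\omega$ and $\sigma'+i\omega'$ of $Z$ satisfy
$$
|\omega-\omega'|>\max(400h,1/L),\qquad|\Phi(i\omega-i\omega')|\le6\max(\sigma,\sigma').
$$

\textbf{3.} If $|\re z|\le3h$ and $\operatorname{dist}(z,Z)\ge h/2$, then $|\Phi(z)|\ge h/4$.
\end{lem}

\begin{proof}
\textbf{1.} By the Cauchy--Schwarz inequality,
$$
|\Phi'(i\omega)-m|\le\big(2|\Phi(i\omega)|\,\EE\xi^2\big)^{1/2}\le0.09 .
$$
On the disc, $|\Phi'(z)-\Phi'(i\omega)|\le0.16$. As $|m-1|\le1/4$, we get $|\Phi'-1|\le1/2$. Hence, on the disc,
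\begin{equation}\label{bilip}
\tfrac12|z-z'|\le|\Phi(z)-\Phi(z')|\le\tfrac32|z-z'| .
\end{equation}
The map $z\mapsto z-\Phi(z)$ is a contraction of the smaller disc $|z-i\omega|\le2|\Phi(i\omega)|$ into itself. Its fixed point is the required zero.

\textbf{2.} If $\sigma+i\omega\in Z$, then $|\Phi(i\omega)|\le7\sigma\le28h$, so part 1 applies. It gives the bound on $\Phi'$ and $|\omega-\omega'|>400h$. By \eqref{bilip}, $|\Phi(i\omega)|\le3\sigma/2$. Now \eqref{sub} gives $|\Phi(i\omega-i\omega')|\le6\max(\sigma,\sigma')\le24h$. This would contradict \eqref{low} if $400h<|\omega-\omega'|\le1/L$.

\textbf{3.} If $|\Phi(z)|<h/4$, then $|\Phi(i\im z)|\le22h$. By part 1 and \eqref{bilip} there is a zero at distance less than $h/2$ from $z$. This zero belongs to $Z$, a contradiction.
\end{proof}

Take the upward line $\re z=2h$. Wherever it crosses a disc of radius $h/2$ centred at a point of $Z$, replace the chord by a shortest arc of the circle. Call the resulting contour $\Gamma$. On $\Gamma$ we have
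$$
h\le\re z\le3h,\qquad h/4\le|\Phi(z)|\le3 .
$$
Let $Z_\Gamma\subset Z$ be the set of zeros to the left of $\Gamma$.

\begin{lem}\label{contour}~

\textbf{1.} Let $f$ be bounded and continuous, and vanish on a right half-line. Suppose that $\widehat f(z)=\int f(x)e^{-zx}\ud x$ extends from $\re z<0$ to a meromorphic function with no pole except possibly $0$, and that $\widehat f(z)=O(|z|^{-2})$ at infinity in $|\re z|\le1$. Then
\begin{equation}\label{expansion}
\int f(x-t)\,U_G(\mathrm dx)=\sum_{z\in Z_\Gamma}\operatorname*{Res}_{w=z}\frac{\widehat f(w)e^{-wt}}{\Phi(w)}-\frac1{2\pi i}\int_\Gamma\frac{\widehat f(z)e^{-zt}}{\Phi(z)}\ud z .
\end{equation}

\textbf{2.} For every integer $k$, the part $\Gamma_k$ of $\Gamma$ with $k\le\im z\le k+1$ satisfies
$$
\int_{\Gamma_k}\frac{|\mathrm dz|}{|\Phi(z)|^2}\le\frac Ch .
$$
\end{lem}

\begin{proof}
\textbf{1.} For $\re z<0$ we have $\int e^{zx}U_G(\mathrm dx)=-1/\Phi(z)$. By Fourier inversion, the left side of \eqref{expansion} equals
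$$
-\frac1{2\pi i}\int_{\re z=-h}\frac{\widehat f(z)e^{-zt}}{\Phi(z)}\ud z .
$$
Move this line to $\Gamma$, using horizontal segments at distance at least $h$ from $Z$. Their contributions tend to zero by Lemma \ref{zeros}(3). The series converges absolutely by Lemma \ref{zeros}(2).

\textbf{2.} The function $u(x)=\int_{[x-1,x]}e^{(-h+ik)s}U_G(\mathrm ds)$ vanishes for $x<0$, and $|u(x)|\le8Le^{-h(x-1)}$ by \eqref{local}. Its Fourier transform is
$$
\int u(x)e^{iyx}\ud x=-\frac{e^{iy}-1}{iy}\cdot\frac1{\Phi(-h+ik+iy)} .
$$
So Plancherel's identity gives $\int_k^{k+2}|\Phi(-h+i\omega)|^{-2}\ud\omega\le C/h$. If $z\in\Gamma$ and $|\omega-\im z|\le h$, then
$$
|\Phi(-h+i\omega)|\le|\Phi(z)|+35h\le141|\Phi(z)| .
$$
In any horizontal strip of height $h$, the contour has length at most $3h$. Summing over consecutive such strips that cover $\Gamma_k$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}.}\label{s43}

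Put $A=2\cdot10^5$, $T=t/A$, and
$$
\eta=H^*(T/2)+2L\,R\big(t/(12L^2)\big).
$$
Since $\Delta$, $R$ and $H^*$ are non-increasing, it suffices to prove
\begin{gather}
\big|U(I)-|I|\big|\le C\eta\qquad\text{for all intervals }I\subset[t,t+1],\label{upper}\\
R(2t)\le C\big(\Delta(t/2)+H^*(T/2)\big).\label{lower}
\end{gather}
We do this in four steps.

\medskip\noindent\textbf{1.} \emph{Truncation.} We have
\begin{equation}\label{bigjump}
t\overline F(T)\le2AH(T/2)\le4AH^*(T/2).
\end{equation}
Also $H(1/2)\ge1/2$, so $H^*(x)\ge4^{-2x}$ for $x\ge1/2$. Hence $H^*(T/2)\ge c$ if $T<L$ or $t\overline F(T)>1$, and then \eqref{upper} and \eqref{lower} are trivial. So assume $T\ge L$ and $t\overline F(T)\le1$.

Define $\alpha$ by $H^*(T)=e^{-\alpha T}$. As $4^{-2T}\le H^*(T)\le1/2$, we have $(\log2)/T\le\alpha\le3$. Taking $k=T/x$ in the definition of $H^*$ gives \eqref{env}. Thus Section \ref{s42} applies, and
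\begin{equation}\label{ht}
ht=2\alpha T\ge1,\qquad e^{-ht}=H^*(T)^2 .
\end{equation}
The measure $F-G$ has total variation $2\overline F(T)$, so
\begin{equation}\label{cf}
\big||\Phi(i\omega)|-\psi(\omega)\big|\le2/t .
\end{equation}
From $U-U_G=U*(F-G)*U_G$, \eqref{local} and \eqref{bigjump} we get, for intervals $I\subset[0,t+1]$ with $|I|\le1$,
\begin{equation}\label{trunc}
|U(I)-U_G(I)|\le U[0,t+1]\cdot2\overline F(T)\cdot8L\le CH^*(T/2).
\end{equation}

\medskip\noindent\textbf{2.} \emph{Smoothing and the contour integral.} In proving \eqref{upper} we may assume $\eta\le1$. Put
$$
f_+(x)=\Big(1-\frac{\operatorname{dist}(x+t,I)}\eta\Big)^+,\qquad
f_-(x)=\min\Big(1,\frac{\operatorname{dist}(x+t,\RR\setminus I)}\eta\Big).
$$
Then $f_-\le\1_{I-t}\le f_+$. Let $f$ be either function. It is supported in $[-1,2]$, and its integral differs from $|I|$ by at most $\eta$. The functions $f(x)$ and $xf(x)$ have variation at most $C$, and their derivatives have variation at most $C/\eta$. Therefore
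\begin{equation}\label{fhat}
|\widehat f(z)|+|\widehat f\,'(z)|\le C\min\Big(1,\frac1{|z|},\frac1{\eta|z|^2}\Big),\qquad|\re z|\le1 .
\end{equation}
By \eqref{trunc}, it is enough to show that the right side of \eqref{expansion} is $|I|+O(\eta)$. Since $m=1-H(T)$, the residue at zero is $m^{-1}\int f=|I|+O(\eta)$.

Integration by parts gives
$$
\int_\Gamma\frac{\widehat f}{\Phi}\,e^{-zt}\ud z=\frac1t\int_\Gamma\frac{\widehat f\,'\Phi-\widehat f\,\Phi'}{\Phi^2}\,e^{-zt}\ud z .
$$
On $\Gamma$ we have $|\Phi|\le3$ and $|\Phi'|\le7$. Apply \eqref{fhat} and Lemma \ref{contour}(2) on each $\Gamma_k$, and then \eqref{ht}. The integral is at most
$$
\frac{Ce^{-ht}}{ht}\log\frac2\eta\le C\eta^2\log\frac2\eta\le C\eta .
$$

\medskip\noindent\textbf{3.} \emph{The other residues.} By \eqref{cf} and $\psi(L\omega)\le L^2\psi(\omega)$, for $\omega\ge1/L$ we have
\begin{equation}\label{onefreq}
\frac{e^{-t|\Phi(i\omega)|/12}}{\omega}\le e^{1/6}L\,\frac{e^{-t\psi(L\omega)/(12L^2)}}{L\omega}\le\eta .
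\end{equation}
For an integer $j\ge1$ let $Z_j=\{z\in Z:\ t\re z\le j\}$. Let $\omega$ be the distance between the imaginary parts of two distinct points of $Z_j$. Lemma \ref{zeros}(2) gives $\omega>1/L$ and $t|\Phi(i\omega)|\le6j$. Then \eqref{onefreq} gives
$$
\omega\ge e^{-j/2}/\eta .
$$
Since $0\in Z_j$, the $k$-th point of $Z_j$ above or below the real axis has modulus at least $ke^{-j/2}/\eta$. By \eqref{fhat},
$$
\sum_{z\in Z_j\setminus\{0\}}|\widehat f(z)|\le C\eta\sum_{k\ge1}\min\Big(\frac{e^{j/2}}k,\frac{e^j}{k^2}\Big)\le C\eta\,je^{j/2}.
$$
Each $z\in Z$ lies in some $Z_j$ with $|e^{-zt}|\le e^{1-j}$. As $|\Phi'(z)|\ge1/2$,
$$
\sum_{z\in Z_\Gamma\setminus\{0\}}\Big|\frac{\widehat f(z)e^{-zt}}{\Phi'(z)}\Big|\le C\eta\sum_{j\ge1}je^{-j/2}\le C\eta .
$$
This proves \eqref{upper}.

\medskip\noindent\textbf{4.} \emph{The lower bound.} Fix $\omega\ge1$. If $|\Phi(i\omega)|>100h$, then \eqref{ht} and \eqref{cf} give $e^{-2t\psi(\omega)}\le CH^*(T)$, which is enough.

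Otherwise Lemma \ref{zeros}(1) provides a zero $z$ with $|z-i\omega|\le2|\Phi(i\omega)|\le200h$. Thus
$$
0<|z|\le2\omega,\qquad0\le\re z\le\min\big(\alpha/2,\ 2\psi(\omega)+4/t\big).
$$
Put $g(x)=\EE[e^{z(\xi-x)};\,\xi>x]$ for $x\ge0$, and $g(x)=0$ for $x<0$. Since $\EE e^{z\xi}=1$,
$$
e^{-zs}=g(s)+\int_{[0,s]}e^{-z(s-x)}G(\mathrm dx),\qquad s\ge0 .
$$
The locally bounded solution of this renewal equation is unique, so $e^{-zt}=U_G*g(t)$. Moreover, $g$ vanishes outside $[0,T]$ and $\int g=\Phi(z)/z=0$. Hence
$$
e^{-zt}=\int_{[t-T,t]}g(t-s)\,\big(U_G(\mathrm ds)-\mathrm ds\big).
$$
By \eqref{mom}, $\int|g|\le7$. Also $g(0)=1$ and $\mathrm dg=-zg\ud x-G(\mathrm dx)$ on $(0,\infty)$, so $\var g\le2+7|z|$. Lemma \ref{sum} and \eqref{trunc} now give
$$
e^{-4}e^{-2t\psi(\omega)}\le|e^{-zt}|\le C\omega\big(\Delta(t/2)+H^*(T/2)\big).
$$
Dividing by $\omega$ and taking the supremum gives \eqref{lower}.\qed

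\subsection{Consequences for general cycles.}\label{s44}

\begin{proof}[Proof of Theorem \ref{transfer}]
We may assume $t\ge4$, since for smaller $t$ the remainders are bounded and $H^*(t)\ge c$. Let $0\le g\le\overline F$ on $[0,\infty)$ and $g=0$ elsewhere. Apply Lemma \ref{sum} to the part of $g$ on $[0,t/2]$, and \eqref{local} to the rest. This gives
\begin{equation}\label{key}
\Big|U*g(t)-\int g\Big|\le C(1+\var g)\,\Delta(t/2)+CH(t/4).
\end{equation}

\textbf{1.} For $g=\overline F\,\1_{[0,x]}$ we have $U*g(t)=\PP\{B_t\le x\}$ and $\var g\le2$. So $D(t)\le C(\Delta(t/2)+H(t/4))$.

Conversely, let $I\subset[t,\infty)$ have length at most $1/2$ and right endpoint $s$. Since $\PP\{B_s\in\mathrm dx\}=\overline F(x)\,U(s-\mathrm dx)$,
$$
U(I)-|I|=\int_{s-I}\frac{\PP\{B_s\in\mathrm dx\}-\widetilde F(\mathrm dx)}{\overline F(x)} .
$$
On $s-I$ the function $1/\overline F$ is monotone and at most $4L$. Lemma \ref{sum} gives $\Delta(t)\le CD(t)$. Now apply Theorem \ref{main}.

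\textbf{2.} Here constants depend on $\EE\zeta^2=2\int_0^\infty H$, and we take $L=\lceil4\EE\zeta^2\rceil$. The identity $U*\widetilde F(s)=s$ gives $U[0,s]-s=U*H(s)$, which lies in $[0,C]$ by \eqref{local}. So the expression in the definition of $S$ equals
$$
\int_{[0,s]}H(s-u)\,\big(U(\mathrm du)-\mathrm du\big).
$$
The part $u\ge s/2$ is at most $C\Delta(s/2)$ by Lemma \ref{sum}. On $u<s/2$ the integrand is monotone and at most $H(s/2)$, and $U[0,u]-u$ is bounded. So this part is at most $CH(s/2)$. Conversely, taking increments gives $\Delta(t)\le2S(t/2)+H(t/2)$. Again apply Theorem \ref{main}.

\textbf{3.} Let first $\theta_0=0$. For a measurable set $E$ put $g(x)=\PP\{X_x\in E,\ \zeta>x\}$. Then $\PPP_t(E)=U*g(t)$, $\PPP(E)=\int g$ and $\var g\le J+2$. So \eqref{key} and Theorem \ref{main} apply uniformly in $E$. For a delayed process, condition on $\theta_0$ and use this bound at time $t-\theta_0$ when $\theta_0\le t/2$.
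\end{proof}

From now on constants may depend on the law of the cycle. We use the elementary identity
\begin{equation}\label{opt}
\sup_{u>0}u^{-1}\exp(-tu^{-1/r})=(r/e)^r\,t^{-r}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{criteria}]
By Theorems \ref{main} and \ref{transfer} and Remark \ref{tail}, it suffices to prove the statements for $R$. If $\psi$ has a positive zero, it vanishes at all its multiples, and both sides of each equivalence fail. So assume $\psi>0$ on $(0,\infty)$. Any bounded range of frequencies then contributes an exponentially small amount to $R$.

\textbf{1.} If $\psi(\omega)\ge M\omega^{-1/r}$ for large $\omega$, then \eqref{opt} gives $\limsup t^rR(t)\le(r/(eM))^r$. This proves both sufficiency claims. For necessity, note that
$$
\frac1{e\omega}\le R\big(1/\psi(\omega)\big),\qquad\omega\ge1 .
$$
If $R(t)=O(t^{-r})$, this gives $\psi(\omega)^r\ge c/\omega$. If $R(t)=o(t^{-r})$ and $\omega^{1/r}\psi(\omega)$ stayed bounded along a sequence $\omega\to\infty$, it would give $1/\omega=o(1/\omega)$.

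\textbf{2.} If $\psi\ge c$ on $[1,\infty)$, then $R(t)\le e^{-ct}$. Conversely, if $R(t)\le Ce^{-ct}$, fix $\omega\ge1$ and let $t\to\infty$ to get $\psi(\omega)\ge c$.
\end{proof}

\subsection{Cycles built from finitely many durations.}

\begin{proof}[Proof of Theorem \ref{dioph}]
\textbf{1.} Let $\omega\ge1/\mu$ and $y=\omega a/(2\pi)$. Each coordinate of $y$ is a fixed integer combination of finitely many numbers $\langle n,y\rangle$ with $\PP\{N=n\}>0$. Hence
$$
\psi(\omega)\ge\EE\big(1-\cos2\pi\langle N,y\rangle\big)\ge8\,\EE\|\langle N,y\rangle\|^2\ge c\|y\|^2 .
$$
Let $q$ be the positive integer nearest to $y_0$. As $y_0\ge c$, we have $q\le C\omega$ and $|q-y_0|\le C\|y\|$. Since $q\gamma_j=y_j+(q-y_0)\gamma_j$, it follows that $\|q\gamma\|^2\le C\psi(\omega)$. Thus $R(t)\le CQ(ct)$.

Conversely, given $q$, let $n\in\ZZ^{d+1}$ be nearest to $qa/a_0$. Put
$$
\omega=2\pi\frac{\langle\EE N,n\rangle}{\langle\EE N,a\rangle},\qquad y=\frac{\omega a}{2\pi}-n .
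$$
Then $\omega=2\pi q/a_0+O(\|q\gamma\|)$, $|y|\le C\|q\gamma\|$ and $\EE\langle N,y\rangle=0$. Therefore
$$
\psi(\omega)=\big|1-\EE e^{2\pi i\langle N,y\rangle}\big|\le2\pi^2\EE\langle N,y\rangle^2\le C\|q\gamma\|^2 .
$$
Replacing $q$ by a fixed multiple of $q$ ensures $1/\mu\le\omega\le Cq$ and changes only the constants. Thus $Q(t)\le CR(ct)$.

By Dirichlet's theorem there is $q\le\lceil\sqrt t\,\rceil^d$ with $\|q\gamma\|\le t^{-1/2}$. So $Q(t)\ge ct^{-d/2}$ for $t\ge1$, while $H^*(t)=o(t^{-d/2})$ by Remark \ref{tail}. The tail term can therefore be dropped from both inequalities in Theorems \ref{main} and \ref{transfer}. This proves statement 1, and it remains to prove statements 2 and 3 for $Q$.

\textbf{2.} Sufficiency follows from \eqref{opt}. If $Q(t)=O(t^{-r})$, then $\|q\gamma\|\ne0$ for all $q$, and $1/(eq)\le Q(\|q\gamma\|^{-2})\le C\|q\gamma\|^{2r}$.

\textbf{3.} We use Khintchine's theorem \cite[Ch.~III]{Sch}. For positive non-increasing $\varphi$, the inequality $\|q\gamma\|<\varphi(q)$ has infinitely many solutions for almost no $\gamma$ if $\sum\varphi(q)^d<\infty$, and for almost all $\gamma$ otherwise.

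If the integral converges, then for almost every $\gamma$ we have $\|q\gamma\|\ge c(q\ell(q))^{-1/d}$ for all $q$. For $q\le t^{d/2}$ we have $\ell(q)\le C\ell(t)$, and \eqref{opt} with $u=q\ell(t)$ bounds the $q$-th term of $Q(t)$ by $C\ell(t)t^{-d/2}$. The terms with larger $q$ are at most $t^{-d/2}$.

If the integral diverges, then for almost every $\gamma$ and every $\varepsilon>0$ there are infinitely many $q$ with $\|q\gamma\|\le\varepsilon(q\ell(q))^{-1/d}$. Take $t=\varepsilon^{-2}(q\ell(q))^{2/d}$. The function $\ell$ grows at most like a power of the logarithm, so $t\le q^4$ for large $q$. Then
$$
t^{d/2}Q(t)\ge e^{-1}\varepsilon^{-d}\ell(q)\ge c\,\varepsilon^{-d}\ell(t),
$$
with $c$ independent of $\varepsilon$.
\end{proof}

For Theorem \ref{limit} we need two facts about lattices of covolume one in $\RR\times\RR^d$.
\begin{itemize}
\item \emph{Siegel's formula} \cite{Sie}. For Haar-random $\Lambda$ and Borel $\varphi\ge0$, $\EE\sum_{v\in\Lambda\setminus\{0\}}\varphi(v)=\int\varphi$.
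\item \emph{Equidistribution of expanding horospheres} \cite[\S2.2]{KM}. Fix a lattice, and let $w\in\RR^d$ be random with a density. The image of the lattice under $(x,y)\mapsto(s^{-d/2}x,\ s^{1/2}(y+xw))$ converges in law to the Haar-random lattice as $s\to\infty$.
\end{itemize}
By Siegel's formula, almost surely $v_0\ne0$ for all $v\in\Lambda\setminus\{0\}$. The function $\min(1,v_0^{-2}e^{-2|v'|^2})$ is integrable, so also $\sum v_0^{-2}e^{-2|v'|^2}<\infty$ almost surely. Given $\Lambda$, the terms of $\mathscr X_d$ from different pairs $\pm v$ are orthogonal. Hence the series converges in $L^2(\mathrm d\chi)$ and has positive conditional variance.

\begin{proof}[Proof of Theorem \ref{limit}]
\textbf{1.} \emph{Reduction.} Put $b=a/\mu$ and $\tau=t/\mu$. After rescaling time, the atoms are $b_j$, the mean is $\langle p,b\rangle=1$, and the time is $\tau$. The density of $(b,1/\mu)$ can be approximated in $L^1$ by mixtures of uniform densities on boxes, and the range of $\tau$ can be cut into unit intervals. So it suffices to treat the following case, with $s\to\infty$:
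\begin{itemize}
\item $b$ is uniform on a compact box of positive vectors in the hyperplane $\langle p,b\rangle=1$;
\item $\tau$ is independent of $b$ and uniform on $[s,s+1]$.
\end{itemize}
Constants below are uniform in $b$. Section \ref{s42} applies with $T=L$ larger than all atoms, $G=F$ and $\alpha=(\log2)/T$.

Use \eqref{expansion} with $f(x)=\min(1,(1-x/\eta)^+)$ and $\eta=s^{-d}$. Here $\widehat f(z)=(e^{-z\eta}-1)/(\eta z^2)$. The left side differs from $U[0,\tau]$ by at most $U(\tau,\tau+\eta]$, whose mean is $O(\eta)$. The residue at zero is $\tau+\frac12\sum p_jb_j^2+\frac\eta2$, and the contour integral is $O(\eta^{-1}e^{-hs})$. Hence, up to an error $o(s^{-d/2})$ in probability,
\begin{equation}\label{series}
U[0,\tau]-\tau-\frac12\sum_jp_jb_j^2=\sum_{z\in Z_\Gamma\setminus\{0\}}\frac{\widehat f(z)e^{-z\tau}}{\Phi'(z)} .
\end{equation}
Every subseries satisfies
\begin{equation}\label{bessel}
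\int_s^{s+1}\Big|\sum\frac{\widehat f(z)e^{-z\tau}}{\Phi'(z)}\Big|^2\ud\tau\le C\sum\frac{e^{-2s\re z}}{|z|^2}.
\end{equation}
To see this, majorize $\1_{[s,s+1]}$ by a translate of a fixed smooth bump and expand the square. We have $|\widehat f(z)|\le1/|z|$, the cross terms gain a factor $C(1+|\im z-\im z'|)^{-2}$, and the imaginary parts are $1/L$-separated. In particular, zeros with real part above any fixed positive number are negligible.

\textbf{2.} \emph{The zeros as lattice points.} Let $V=\{y\in\RR^{d+1}:\langle p,y\rangle=0\}$, with the norm $|y|^2=\sum p_jy_j^2$. For $n\in\ZZ^{d+1}$ put
$$
x(n)=\langle p,n\rangle,\qquad y(n)=x(n)b-n\in V .
$$
Fix a small $\varepsilon>0$, and call $n\ne0$ \emph{admissible} if $|y(n)|\le\varepsilon$. For admissible vectors and their nonzero differences, $c|n|\le|x(n)|\le C|n|$. Writing $x=x(n)$ and $y=y(n)$, we have
$$
\Phi(2\pi ix)=\sum_jp_j(e^{2\pi iy_j}-1)=-2\pi^2|y|^2+O(|y|^3),\qquad\Phi'(2\pi ix)=1+O(|y|).
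$$
By Lemma \ref{zeros}(1), admissible vectors give distinct nonzero points of $Z_\Gamma$,
\begin{equation}\label{zn}
z_n=2\pi ix+2\pi^2|y|^2+O(|y|^3),\qquad\Phi'(z_n)=1+O(|y|).
\end{equation}
Conversely, let $\sigma+i\omega\ne0$ be a zero with $\sigma$ small. Then $|\Phi(i\omega)|\le7\sigma$, so $\omega b/(2\pi)=n+O(\sqrt\sigma)$ for an integer vector $n$. This $n$ is nonzero because $|\omega|>1/L$. Moreover, $y(n)$ and $2\pi x(n)-\omega$ are $O(\sqrt\sigma)$. So $n$ is admissible, and the zero is $z_n$ by Lemma \ref{zeros}(2). We may therefore restrict \eqref{series} to the zeros $z_n$.

Put $\varkappa_s=(2\pi^2s)^{d/2}\sqrt{p_0\cdots p_d}$ and
$$
v(n)=\big(x(n)/\varkappa_s,\ \pi\sqrt{2s}\,y(n)\big),\qquad\Lambda_s=\{v(n):n\in\ZZ^{d+1}\}\subset\RR\times V .
$$
For $b=(1,\dots,1)$ the map $n\mapsto(x(n),y(n))$ is an isometry for the $p$-weighted norm, so its image has covolume $\sqrt{p_0\cdots p_d}$. For general $b$ this map is followed by the shear $(x,y)\mapsto(x,y+xw)$, where $w=b-(1,\dots,1)$. Thus $\Lambda_s$ has covolume one, and it converges in law to $\Lambda$ by equidistribution.

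\textbf{3.} \emph{Long vectors.} Multiply \eqref{series} by $2\pi\varkappa_s$. For $\varepsilon$ small, \eqref{bessel} and \eqref{zn} show that the terms with $|v(n)|>M$ have mean square in $\tau$ at most
\begin{equation}\label{tailsum}
C\sum_{n\text{ admissible},\ |v(n)|>M}v_0(n)^{-2}e^{-|v'(n)|^2}.
\end{equation}
The number $x(n)$ does not depend on $b$, and $b$ has a bounded density. So, for $u,r>0$, the expected number of admissible $n$ with $|v_0|\le u$ and $|v'|\le r$ is at most
$$
\sum_{0<|n|\le Cu\varkappa_s}C\Big(\frac r{\sqrt s\,|n|}\Big)^d\le Cur^d .
$$
Use the cells $u/2<|v_0|\le u$, $r-1\le|v'|<r$, with $u\in2^{\ZZ}$ and $r\in\mathbb N$. The series
$$
\sum_{u,r}ur^d\min\big(1,\ 4u^{-2}e^{-(r-1)^2}\big)
$$
converges. Hence the sum in \eqref{tailsum}, with each term capped at one, has mean tending to zero as $M\to\infty$, uniformly in $s$. It follows that \eqref{tailsum} tends to zero in probability, uniformly in $s$.

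\textbf{4.} \emph{Short vectors.} Fix $M$. For large $s$ every $n\ne0$ with $|v(n)|\le M$ is admissible. Uniformly over these $n$ we have $\eta z_n\to0$ and $s|y(n)|^3\to0$. By \eqref{zn}, the corresponding normalized term is
$$
(1+o(1))\,\frac{i\,e^{-2\pi i\chi_s(v)}}{v_0}\,e^{-|v'|^2},\qquad\chi_s(v)=\tau\varkappa_sv_0\bmod1 .
$$
Along any sequence $s\to\infty$, Skorokhod's representation lets us assume $\Lambda_s\to\Lambda$ almost surely, and we choose convergent bases. Every nonzero integer combination of the limiting basis has $v_0\ne0$. Since $\varkappa_s\to\infty$, the mean over $\tau$ of $e^{2\pi i\chi_s}$ at the corresponding vector of $\Lambda_s$ tends to zero. By Weyl's criterion, the values of $\chi_s$ on the basis become independent and uniform.

Almost surely no point of $\Lambda$ has $|v|=M$. Pairing $v$ with $-v$, we find that the sum over $|v|\le M$ converges in law to the $M$-th partial sum of $\mathscr X_d$. Let $M\to\infty$, and use step 3 and $\tau/s\to1$.
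\end{proof}

\section{Applications to queueing theory}

A common situation, considered in \cite{Z}, is a cycle made of an idle period $\zeta'$ with a known law and an independent busy period of which only moments are known. Then
$$
\psi(\omega)\ge1-|\EE e^{i\omega\zeta'}| ,
$$
so Theorem \ref{transfer} gives a bound in which the busy period enters only through $\mu$, $L$, $J$ and $H^*$. The idle period may be discrete. Suppose, for instance, that $1-|\EE e^{i\omega\zeta'}|\ge c\,\omega^{-1/r}$ for large $\omega$ and $\EE\zeta^{r+1}<\infty$. Then the probability of being idle converges at rate $O(t^{-r})$, whatever the law of the busy period.

Now consider the $GI/GI/1$ queue. In the first application no convolution power of $F$ has an absolutely continuous component, so Proposition \ref{p1} does not apply.

\begin{cor}
Let the interarrival time take exactly the values $a_0,\dots,a_d>0$, $d\ge1$, and let the load be less than one. Suppose that the service time has a finite moment of order $K=\max(2,1+d/2)$ and is less than $\min_ja_j$ with positive probability. Let a customer arrive to the empty system at time zero. Then the law of the number of customers satisfies
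$$
\|\PPP_t-\PPP\|_{TV}\le CQ(ct).
$$
This bound is $O(t^{-d/2})$ for badly approximable $\gamma$, and $O(t^{-d/2}\log^{1+\varepsilon}t)$ for almost every $\gamma$ and every $\varepsilon>0$.
\end{cor}

\begin{proof}
The process regenerates at arrivals to an empty system. A cycle has length $\langle N,a\rangle$, where $N_j$ counts its interarrival times equal to $a_j$. All coordinate unit vectors lie in the support of $N$.

The number $\sum_jN_j$ is the first descending ladder epoch of a random walk with negative drift. It has a finite $K$-th moment because the positive part of the step does \cite[Ch.~3]{Gut}. Finally, $J\le2\EE\sum_jN_j$. Apply Theorem \ref{transfer}(3), together with the bounds on $R$ and $H^*$ from the proof of Theorem \ref{dioph}.
\end{proof}

The second application gives the order of the error in the Cram\'er--Lundberg approximation. Let $Y$ be a service time minus an interarrival time, with $\EE Y<0$, and let $W$ be the stationary waiting time. Assume that
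$$
\EE e^{\lambda Y}=1,\qquad\EE e^{\lambda'Y}<\infty\qquad\text{for some }\lambda'>\lambda>0 .
$$
Let $F$ be the strict ascending ladder height law of the random walk with the tilted steps $e^{\lambda y}\PP\{Y\in\mathrm dy\}$, and let $\mu$ be its mean. Put
$$
\varphi(x)=e^{\lambda x}\PP\{W>x\}-\frac{\PP\{W=0\}}{\lambda\mu},\qquad\mathscr E(x)=\sup_{u\ge x}|\varphi(u)| .
$$

\begin{cor}
Under these assumptions, for every $r>0$,
$$
\mathscr E(x)=O(x^{-r})\quad\Longleftrightarrow\quad\liminf_{\omega\to\infty}\omega^{1/r}\big|1-\EE e^{(\lambda+i\omega)Y}\big|>0 .
$$
If $Y$ takes exactly the values $a_0>0,a_1,\dots,a_d$, then statements 1--3 of Theorem \ref{dioph} hold with $\mathscr E$ in place of $\Delta$.
\end{cor}

\begin{proof}
We use the standard ladder height identities \cite[Ch.~VIII and XIII]{Asm}. First, $\PP\{W\in\mathrm dx\}=\PP\{W=0\}e^{-\lambda x}U(\mathrm dx)$. With $\nu(\mathrm dx)=\PP\{W=0\}(U(\mathrm dx)-\mathrm dx/\mu)$ this gives, for $x>0$,
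$$
\varphi(x)=\int_{(x,\infty)}e^{-\lambda(u-x)}\nu(\mathrm du),\qquad\nu(\mathrm dx)=\lambda\varphi(x)\ud x-\mathrm d\varphi(x).
$$
The first formula and Lemma \ref{sum} give $\mathscr E(x)\le C\Delta(x)$. The second gives $\Delta(2x)\le C\mathscr E(x)$.

The tilted walk has positive drift, so its ascending ladder epoch has finite mean. Hence $\overline F$ is at most a constant times the tail of the tilted step, and $F$ has an exponential moment. The weak descending ladder height law $F_-$ has mass less than one. The Wiener--Hopf factorization
$$
1-\EE e^{(\lambda+i\omega)Y}=\Big(1-\int e^{i\omega x}F(\mathrm dx)\Big)\Big(1-\int e^{i\omega x}F_-(\mathrm dx)\Big)
$$
therefore shows that $\psi(\omega)$ and $|1-\EE e^{(\lambda+i\omega)Y}|$ agree up to constant factors. Theorem \ref{criteria} gives the first claim.

The comparison of $R$ with $Q$ in the proof of Theorem \ref{dioph} needs only a positive mean of $\langle N,a\rangle$, not its positivity. So it applies to the tilted step, and hence to $F$. The rest of that proof is unchanged and gives the second claim.
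\end{proof}

\end{document}
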